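\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1.}}{\hfill QED\par\medskip}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\Rel}[2]{\|#1\|^{#2}}
\newcommand{\DHT}{\mathrm{DHT}}
\newcommand{\DEL}{\mathrm{DEL}}
\newcommand{\nx}{{\circ}}
\newcommand{\wnx}{\widehat{\circ}}
\newcommand{\pv}{{\bullet}}
\newcommand{\fin}{\mathsf{F}}
\newcommand{\ini}{\mathsf{I}}
\newcommand{\hh}{\mathsf{h}}
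\newcommand{\ttt}{\mathsf{t}}
\newcommand{\sIn}{\mathit{in}}
\newcommand{\sOut}{\mathit{out}}

\title{A Worst-Case Optimal Normal Form\\ for Dynamic Answer Set Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case cost of reducing formulas of Dynamic Equilibrium Logic to temporal logic programs with auxiliary atoms.
A formula of size $n$ has a program of size $O(n\log w)$, where $w\geq 2$ bounds the size of its starred path expressions that step both forward and backward.
The program preserves here-and-there models up to projection, and it preserves stable models one-to-one in every context over the original alphabet.
All its rules but one are present-centered.
Replacing one final rule by a formula $\square\Diamond z$, for an atom $z$, makes it correct on infinite traces as well.
On finite traces we prove a matching worst-case lower bound for programs that preserve here-and-there models, or are strongly faithful, at all lengths.
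In particular, some formulas over three atoms need $\Omega(n\log n)$ auxiliary atoms.
These results strengthen the normal form theorem of Cabalar, Di\'eguez, Laferri\`ere and Schaub.
They also correct it: the original translation is unsound for the full language, and no repair can keep its linear number of labels.
\end{abstract}

\section{Introduction}\label{sec:intro}

Someone who audits a logbook moves through it in both directions: from a delivery back to the order, from the order forward to the invoice, and so on, until the account is settled.
The audit succeeds only if this process ends, since entries that merely refer to each other in a circle settle nothing.
Path expressions with iteration and converse describe such processes.
Any encoding of them in rules that see only two consecutive states has to distinguish a process that ends from one that goes round in a circle.

This problem arises when Answer Set Programming (ASP) is extended with dynamic logic.
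Dynamic Equilibrium Logic ($\DEL$~\cite{bosser,cds}) combines Equilibrium Logic~\cite{pearce} with Linear Dynamic Logic~\cite{dv}.
Its implementation in \emph{telingo}~\cite{telingo} rests on the normal form theorem of Cabalar, Di\'eguez, Laferri\`ere and Schaub~\cite{cdls}.
That theorem states that, over finite traces and modulo auxiliary atoms, every dynamic formula is equivalent to a temporal logic program.
It comes with a polynomial translation that has one label for each member of the Fischer--Ladner closure.
As we show in Section~\ref{sec:reduction}, these labels can support each other in a circle, so that an unsatisfiable formula may receive a program with a stable model.

In this paper we prove a stronger normal form theorem and show that its size bound is optimal.
Let $n$ be the size of a formula.
Let $w\geq2$ be its \emph{width}, which bounds the size of the starred expressions containing steps in both directions.
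Our contributions are as follows:
\begin{enumerate}[(i)]
\item we give a translation of size $O(n\log w)$ that is sound for all dynamic formulas;
\item we show that it is one-to-one on stable models in every context over the original alphabet, that only one of its rules has a head referring to the past, and that a single formula $\square\Diamond z$ extends it to infinite traces;
\item we prove that size $\Omega(n\log w)$ is necessary in the worst case for programs that are correct at all finite lengths, under either of the two notions of correctness used in~\cite{cdls}.
\end{enumerate}
For~(i), we certify termination with ranks of $O(\log w)$ bits.
The ranks must be renumbered from time to time, and we verify each renumbering gradually over the following time points.
The size is linear for converse-free formulas and for temporal formulas with past and future operators.
For~(ii), the program guesses a certificate, and minimization rejects every certificate except a canonical one.
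Both are developed in Section~\ref{sec:reduction}.
For~(iii), Section~\ref{sec:lower} uses a short formula saying that a product of permutations is a single cycle.
Section~\ref{sec:discussion} discusses earlier work, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Linear Dynamic Equilibrium Logic}\label{sec:del}

We use the language of~\cite{cds,cdls}.
Formulas $\varphi$ and path expressions $\rho$ over an alphabet $\A$ are generated by
\[
\varphi ::= a\mid\bot\mid\top\mid[\rho]\varphi\mid\tup{\rho}\varphi,
\qquad
\rho ::= \tau\mid\varphi?\mid\rho+\rho\mid\rho;\rho\mid\rho^*\mid\rho^-,
\]
with $a\in\A$.
We write $\rho^m$ for a sequence of $m$ copies of $\rho$ and use the abbreviations
\[
\begin{array}{llll}
\varphi\wedge\psi=\tup{\varphi?}\psi, & \varphi\vee\psi=\tup{\varphi?+\psi?}\top, & \varphi\to\psi=[\varphi?]\psi, & \neg\varphi=\varphi\to\bot,\\[2pt]
\nx\varphi=\tup{\tau}\varphi, & \wnx\varphi=[\tau]\varphi, & \pv\varphi=\tup{\tau^-}\varphi, & \\[2pt]
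\Diamond\varphi=\tup{\tau^*}\varphi, & \square\varphi=[\tau^*]\varphi, & \fin=[\tau]\bot, & \ini=[\tau^-]\bot.
\end{array}
\]
The \emph{size} of a formula is the number of nodes in its syntax tree.
Throughout, an atom counts as one symbol.

A \emph{trace} of length $\lambda$, where $1\leq\lambda\leq\omega$, is a sequence $\bT=(T_k)_{k\in[0..\lambda)}$ of subsets of $\A$.
Traces of equal length are ordered by pointwise inclusion, written $\leq$.
An \emph{HT-trace} is a pair $\tup{\bH,\bT}$ with $\bH\leq\bT$.
It is \emph{total} if $\bH=\bT$, in which case we identify it with $\bT$.

\begin{definition}[Satisfaction~\cite{cds}]
Let $\bM=\tup{\bH,\bT}$ have length $\lambda$, and put $\bM^{\hh}=\bM$ and $\bM^{\ttt}=\tup{\bT,\bT}$.
For $k\in[0..\lambda)$:
\begin{enumerate}
\item $\bM,k\models\top$ and $\bM,k\not\models\bot$, and $\bM,k\models a$ iff $a\in H_k$;
\item $\bM,k\models\tup{\rho}\varphi$ iff $\bM,j\models\varphi$ for some $j$ with $(k,j)\in\Rel{\rho}{\bM}$;
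\item $\bM,k\models[\rho]\varphi$ iff $\bM^x,j\models\varphi$ whenever $x\in\{\hh,\ttt\}$ and $(k,j)\in\Rel{\rho}{\bM^x}$.
\end{enumerate}
Here $\Rel{\tau}{\bM}$ is the successor relation on $[0..\lambda)$ and $\Rel{\varphi?}{\bM}=\{(k,k)\mid\bM,k\models\varphi\}$.
Choice, sequence, star and converse denote union, composition, reflexive transitive closure and inverse.
\end{definition}

Satisfaction is classical on total traces.
It is also \emph{persistent}: $\tup{\bH,\bT},k\models\varphi$ implies $\tup{\bT,\bT},k\models\varphi$ (see~\cite[Proposition~2]{becker}).
A \emph{model} of a theory $\Gamma$ satisfies all its formulas at time $0$, and $\DHT(\Gamma,\lambda)$ is the set of models of length $\lambda$.
A total model $\bT$ is \emph{stable} if there is no model $\tup{\bH,\bT}$ with $\bH<\bT$.
The stable models of length $\lambda$ form the set $\DEL(\Gamma,\lambda)$.

Converse commutes with choice and star, reverses sequences, fixes tests and cancels itself.
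We may therefore assume that it is applied only to $\tau$, and we treat $\tau^-$ as one symbol.
This \emph{converse normal form} does not increase the size.

\begin{definition}[Width]
The \emph{skeleton} of a path expression in converse normal form is its syntax tree with each test regarded as a leaf.
An expression $\rho^*$ is \emph{two-way} if its skeleton contains both $\tau$ and $\tau^-$.
The \emph{width} of a formula is the largest number of nodes in the skeleton of a two-way expression occurring in its converse normal form, or $2$ if there is none.
\end{definition}

Converse-free formulas have width $2$.
So do formulas built with the usual past and future temporal operators, because these only iterate $\tau$, $(\varphi?;\tau)$ and their converses.

\section{Reduction to temporal logic programs}\label{sec:reduction}

A \emph{temporal logic program}~\cite{ckss} is a finite set of \emph{initial}, \emph{dynamic} and \emph{final} rules, of the respective forms
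\[
B\to A,\qquad\wnx\square(B\to A),\qquad\square(\fin\to(B\to A)).
\]
The body $B$ is a conjunction, and the head $A$ a disjunction, of literals $a$ and $\neg a$.
Dynamic rules may also use the literals $\pv a$ and $\neg\pv a$.
The three kinds of rule apply at time $0$, at all times $k\geq1$, and at the last time point if there is one.
An HT-trace $\tup{\bH,\bT}$ satisfies a rule iff, wherever the rule applies, $B\to A$ is true in $\bT$ and is also true when positive literals are read in $\bH$ and negative ones in $\bT$.

We write $\square(B\to A)$ for an initial rule together with its dynamic counterpart, and we omit empty bodies.
A \emph{constraint} is a rule with empty head $\bot$.
A rule is \emph{present-centered} if $\pv$ does not occur in its head.
The size of a program is its number of rules plus its number of literal occurrences.

Two notions of correctness appear in~\cite{cdls}.
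Let $\gamma$ be a formula over $\A$, let $P$ be a theory over $\A$ and a disjoint set $\X$ of auxiliary atoms, and let $|_\A$ denote restriction to $\A$.
At length $\lambda$, we say that $P$ \emph{captures} $\gamma$ if
$\DHT(P,\lambda)|_\A=\DHT(\gamma,\lambda)$.
It is \emph{strongly faithful} to $\gamma$ if
$\DEL(P\cup\{\gamma'\},\lambda)|_\A=\DEL(\{\gamma,\gamma'\},\lambda)$
for every formula $\gamma'$ over $\A$.

\begin{theorem}[Normal form]\label{thm:nf}
From a dynamic formula $\gamma$ over $\A$ of size $n$ and width $w$, one can compute in polynomial time a theory $\pi(\gamma)$ of size $O(n\log w)$ over $\A$ and auxiliary atoms.
It consists of present-centered rules, the rule $\wnx\square(s\to\pv s)$ and the formula $\square\Diamond z$, where $s$ and $z$ are auxiliary atoms.
For every length $1\leq\lambda\leq\omega$:
\begin{enumerate}[(a)]
\item $\DHT(\pi(\gamma),\lambda)|_\A=\DHT(\gamma,\lambda)$;
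\item for every theory $\Gamma$ over $\A$, restriction to $\A$ is a bijection from $\DEL(\pi(\gamma)\cup\Gamma,\lambda)$ onto $\DEL(\{\gamma\}\cup\Gamma,\lambda)$.
\end{enumerate}
On finite traces, $\square\Diamond z$ can be replaced by the final rule $\square(\fin\to z)$, which turns $\pi(\gamma)$ into a temporal logic program.
\end{theorem}

To see why a new construction is needed, take the unsatisfiable formula $\gamma=\tup{(\tau;\tau^-)^*}\bot$.
With $\beta=\tup{\tau^-}\gamma$ and $\alpha=\tup{\tau}\beta$, the translation of~\cite[Table~1]{cdls} produces the fact $\ell_\gamma$ and the formulas
\[
\begin{array}{l@{\qquad}l}
\square(\ell_\gamma\leftrightarrow\bot\vee\ell_\alpha), & \square(\fin\to(\ell_\gamma\leftrightarrow\bot)),\\[2pt]
\wnx\square(\pv\ell_\alpha\leftrightarrow\ell_\beta), & \square(\fin\to\neg\ell_\alpha),\\[2pt]
\wnx\square(\ell_\beta\leftrightarrow\pv\ell_\gamma), & \neg\ell_\beta.
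\end{array}
\]
This theory has the stable model $\{\ell_\gamma,\ell_\alpha\}\cdot\{\ell_\beta\}$ of length $2$.
It therefore neither captures $\gamma$ nor is strongly faithful to it.

Our translation has two phases.
The first describes the HT-models of $\gamma$ by classical constraints, and the second turns this description into rules.
In the first phase it is convenient to work with \emph{local conditions}.
A local condition is a Boolean circuit of fan-in at most two that must evaluate to true at every time point $k$.
Its inputs are $\ini$, $\fin$ and the values of atoms at $k-1$, $k$ and $k+1$, taken to be false outside the trace.
We call a Boolean formula $\phi$ \emph{recurrent} in a trace if $\square\Diamond\phi$ holds.
This means that $\phi$ is true infinitely often if the trace is infinite, and true at the last point if it is finite.

\begin{lemma}\label{lem:local}
\begin{enumerate}
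\item Local conditions of total size $c$ can be converted in polynomial time into constraints of size $O(c)$ with fresh atoms, such that a trace meets the conditions iff it extends to a trace satisfying the constraints.
\item Atoms $f$ and $e$ are both recurrent in a trace iff the trace can be extended by a fresh atom $g$ so that $f\wedge g$ is recurrent and the local conditions
$g\leftrightarrow e\vee(\pv g\wedge\neg\pv f)$ and $\fin\to e$ hold.
\end{enumerate}
\end{lemma}

Fix $\gamma$ in converse normal form, and let $\A_\gamma$ be the set of its atoms.
Let $\widehat\A=\{\hat a\mid a\in\A_\gamma\}$ be a fresh copy.
We represent $\bM=\tup{\bH,\bT}$ by the ordinary trace over $\A_\gamma\cup\widehat\A$ in which $a$ holds at $k$ iff $a\in H_k$, and $\hat a$ holds at $k$ iff $a\in T_k$.
Each subformula $\varphi$ of $\gamma$, including those in tests, receives two labels $\ell_\varphi^{\hh}$ and $\ell_\varphi^{\ttt}$.
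The labels of an atom $a$ are $a$ and $\hat a$, the constants label themselves, and all other labels are fresh atoms.
A label $\ell^x_\varphi$ is \emph{correct} if it holds exactly at the times $k$ with $\bM^x,k\models\varphi$.

For each subformula $\mu=\tup{\rho}\psi$ or $\mu=[\rho]\psi$ and each $x\in\{\hh,\ttt\}$, we build a graph $G_\mu^x$.
Each node $\xi$ of the skeleton of $\rho$ contributes two states $\sIn_\xi$ and $\sOut_\xi$, a fresh atom $\nu_\xi$, and the edges in Table~\ref{tab:graph}.
We suppress the dependence of these objects on $\mu$ and $x$.
The atom $\nu_\xi$ says that $\xi$ can be executed without any step.
An edge has a \emph{direction} in $\{-1,0,1\}$ and possibly a \emph{guard}.

\begin{table}[ht]
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|l|}
\hline
\xi & \nu_\xi & \text{edges created at }\xi\\\hline
\tau & \bot & \sIn_\xi\to\sOut_\xi\ \text{ with direction }1\\\hline
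\tau^- & \bot & \sIn_\xi\to\sOut_\xi\ \text{ with direction }-1\\\hline
\varphi? & \ell^x_\varphi & \text{none}\\\hline
\alpha+\beta & \nu_\alpha\vee\nu_\beta &
 \sIn_\xi\to\sIn_\alpha,\quad\sIn_\xi\to\sIn_\beta,\quad\sOut_\alpha\to\sOut_\xi,\quad\sOut_\beta\to\sOut_\xi\\\hline
\alpha;\beta & \nu_\alpha\wedge\nu_\beta &
 \sIn_\xi\to\sIn_\alpha,\quad\sOut_\alpha\to\sIn_\beta,\quad\sOut_\beta\to\sOut_\xi,\\
 & & \sIn_\xi\to\sIn_\beta\text{ with guard }\nu_\alpha,\quad\sOut_\alpha\to\sOut_\xi\text{ with guard }\nu_\beta\\\hline
\alpha^* & \top & \sIn_\xi\to\sIn_\alpha,\quad\sOut_\alpha\to\sIn_\alpha,\quad\sOut_\alpha\to\sOut_\xi\\\hline
\end{array}
\]
\caption{The graph of a path expression. Directions not shown are $0$.}\label{tab:graph}
\end{table}

Let $G$ be the disjoint union of the graphs $G^x_\mu$.
It has $O(n)$ states, each with at most two outgoing edges.
Given a trace of length $\lambda$, a \emph{vertex} is a pair $(q,k)$ of a state and a time point.
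An edge from $p$ to $q$ with direction $d$ yields an \emph{arc} $(p,k)\to(q,k+d)$ if both times lie in $[0..\lambda)$ and its guard, if any, holds at $k$.
A strongly connected component of $G$ is \emph{two-way} if it contains edges of directions $1$ and $-1$.

\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item Suppose that, in $G^x_\mu$, the labels of the tests are correct and the atoms $\nu_\xi$ have the values in Table~\ref{tab:graph}.
Then $(k,j)\in\Rel{\rho}{\bM^x}$ iff either $k=j$ and $\nu_\rho$ holds at $k$, or a path of arcs leads from $(\sIn_\rho,k)$ to $(\sOut_\rho,j)$.
\item Every nonempty closed walk in $G$ uses an edge of nonzero direction, and every two-way component has at most $2w$ states.
\end{enumerate}
\end{lemma}

In $G^x_\mu$, put $\theta^x_\mu=\ell^x_\psi$ if $\mu=\tup{\rho}\psi$, and $\theta^x_\mu=\neg\ell^x_\psi$ if $\mu=[\rho]\psi$.
The \emph{targets} are the vertices $(\sOut_\rho,k)$ such that $\theta^x_\mu$ holds at $k$.
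We introduce an atom $r_q$ for each state and an atom $c_e$ for each edge of $G$.
A vertex $(q,k)$ is \emph{flagged} if $r_q$ holds at $k$.
Let $\eta^x_\mu$ abbreviate $r_{\sIn_\rho}\vee(\nu_\rho\wedge\theta^x_\mu)$, with the atoms of $G^x_\mu$.
We impose the following local conditions, of total size $O(n)$.
\begin{enumerate}
\item[(C1)] Each $\nu_\xi$ has the value given in Table~\ref{tab:graph}.
\item[(C2)] Every target is flagged, and so is every vertex with an arc to a flagged vertex.
\item[(C3)] If $(q,k)$ is flagged and is not a target, then $c_e$ holds at $k$ for some edge $e$ leaving $q$.
Whenever $c_e$ holds at $k$, the edge $e$ yields an arc from time $k$ to a flagged vertex.
\item[(C4)] $\ell^x_\mu\leftrightarrow\eta^x_\mu$ if $\mu=\tup{\rho}\psi$, and $\ell^x_\mu\leftrightarrow\neg\eta^x_\mu\wedge\neg\eta^{\ttt}_\mu$ if $\mu=[\rho]\psi$.
\item[(C5)] $\ini\to\ell^{\hh}_\gamma$.
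\end{enumerate}
In the example $\tup{(\tau;\tau^-)^*}\bot$ there are no targets, yet (C1)--(C5) can be met by flagging a cycle and everything that leads to it.
On infinite traces, a flagged path could also run forward forever.
To exclude both, say that an edge $e$ from $p$ to $q$ with direction $d$ gives a \emph{selected move} $(p,k)\to(q,k+d)$ if $c_e$ holds at $k$ and $k+d\in[0..\lambda)$.

\begin{lemma}\label{lem:wf}
There are local conditions of total size $O(n\log w)$, over the atoms $c_e$ and fresh atoms including an atom $f$, with the following property.
A trace over the atoms $c_e$, finite or infinite, extends to one that meets the conditions and makes $f$ recurrent iff there is no infinite path of selected moves.
\end{lemma}

This lemma is the source of the size bound.
Ranks that decrease along moves cannot be used directly, because they grow with $\lambda$.
For a two-way component with $m$ states, we cut the trace into blocks of about $m$ time points and rank each block separately, using $O(\log m)$ bits per state.
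Two adjacent blocks must order the $m$ vertices at their common time point consistently.
Checking this involves $m^2$ comparisons, but it is needed only once every $m$ time points.
We therefore store the ranks in registers and perform $m$ comparisons per time point, while a copy of the registers rotates.

Let $C$ be the constraints that Lemma~\ref{lem:local} produces from (C1)--(C5) and the conditions of Lemma~\ref{lem:wf}.
Let $\W$ be the set of all atoms introduced so far outside $\A_\gamma\cup\widehat\A$.
A trace $\bW$ over $\W$ is a \emph{certificate} for $\bM$ if $f$ is recurrent in $\bW$, and $\bW$ together with the representation of $\bM$ satisfies $C$.

\begin{proposition}\label{prop:cert}
An HT-trace, finite or infinite, is a model of $\gamma$ iff it has a certificate.
\end{proposition}

A model may have many certificates, so we single one out.
Order the subsets of $\W$ as binary numbers, and let the \emph{$f$-sequence} of a trace be the sequence of truth values of $f$, with $1>0$.
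Write $\bW'\succ\bW$ if the $f$-sequence of $\bW'$ is lexicographically greater than that of $\bW$, or if these sequences are equal and $\bW'$ is lexicographically greater than $\bW$.
This is a strict total order on the traces over $\W$ of a given length.
Comparing $f$-sequences first is what makes the next lemma true for infinite traces.

\begin{lemma}\label{lem:max}
Every model of $\gamma$ has a $\succ$-greatest certificate.
\end{lemma}

A \emph{challenge} to $(\bH,\bT,\bW)$ is a certificate $\bW'$ for $\tup{\bH,\bT}$ such that $\bH$ and $\bT$ differ on $\A_\gamma$ or $\bW'\succ\bW$.

\begin{lemma}\label{lem:challenge}
There are a set $\V$ of fresh atoms, an atom $g\in\V$, and constraints $C'$ of size $O(n\log w)$ over $\A_\gamma\cup\widehat\A\cup\W\cup\V$ with the following property.
Suppose $f$ is recurrent in $\bW$.
Then $(\bH,\bT,\bW)$ has a challenge iff the representation of $\tup{\bH,\bT}$, together with $\bW$, extends to $\V$ so that $C'$ holds and $f\wedge g$ is recurrent.
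\end{lemma}

The second phase uses saturation~\cite{eg}.
We add atoms $s$ and $z$, and an atom $\bar v$ for each $v\in\A_\gamma\cup\V$.
For a body $B$, let $\overline B$ result from replacing $\neg v$ by $\bar v$ and $\neg\pv v$ by $\pv\bar v$, for all such $v$.
The theory $\pi(\gamma)$ is given in Table~\ref{tab:pi}.

\begin{table}[ht]
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|l|l|}
\hline
\text{(P1)} & \square(u\vee\neg u) & u\in\widehat\A\cup\W\\\hline
\text{(P2)} & \square(a\wedge\neg\hat a\to\bot),\quad\square(\hat a\wedge\neg a\to\bot) & a\in\A_\gamma\\\hline
\text{(P3)} & \text{the constraints }C\text{, with each }a\in\A_\gamma\text{ replaced by }\hat a & \\\hline
\text{(P4)} & \neg s\to\bot,\quad\wnx\square(\pv s\to s),\quad\wnx\square(s\to\pv s) & \\\hline
\text{(P5)} & \square(v\vee\bar v),\quad\square(s\to\bar v) & v\in\A_\gamma\cup\V\\\hline
\text{(P6)} & \square(s\to v),\quad\square(s\to a\vee\neg a) & v\in\V,\ a\in\A_\gamma\\\hline
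\text{(P7)} & \text{the constraints }C'\text{, with each }B\to\bot\text{ replaced by }\overline B\to s & \\\hline
\text{(P8)} & \square(f\wedge g\to z),\quad\square(z\to f),\quad\square(z\to g),\quad\square\Diamond z & \\\hline
\end{array}
\]
\caption{The translation $\pi(\gamma)$.}\label{tab:pi}
\end{table}

A total model of $\pi(\gamma)$ guesses a certificate and makes $s$ true everywhere.
A smaller model can drop $s$ only by exhibiting a challenge.
To state this precisely, let $\bT[\bW]$ be the trace that agrees with $\bT$ on $\A$ and with $\bW$ on $\W$, gives each $\hat a$ the value of $a$ and $z$ the value of $f$, and makes $s$, all atoms of $\V$ and all barred atoms true everywhere.

\begin{lemma}\label{lem:models}
The total models of $\pi(\gamma)$ are exactly the traces $\bT[\bW]$ where $\bW$ is a certificate for $\tup{\bT,\bT}$.
For each such trace $\bT'=\bT[\bW]$:
\begin{enumerate}
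\item for $\bH\leq\bT$, there is a model $\tup{\bH',\bT'}$ of $\pi(\gamma)$ with $\bH'|_\A=\bH$ iff $\tup{\bH,\bT}$ is a model of $\gamma$;
\item there is a model $\tup{\bH',\bT'}$ of $\pi(\gamma)$ with $\bH'<\bT'$ and $\bH'|_\A=\bT$ iff $\bW$ is not the greatest certificate for $\tup{\bT,\bT}$.
\end{enumerate}
\end{lemma}

Theorem~\ref{thm:nf} follows from Lemmas~\ref{lem:max} and~\ref{lem:models}.

Neither of its two exceptional formulas can be avoided in general if~(a) is to hold.
First, the infinite total models of a temporal program over a finite alphabet form a compact set, and so do their restrictions.
The total models of $\Diamond a$ do not, so no program captures $\Diamond a$ at length $\omega$.
Second, a model of length $2$ of a present-centered program remains a model when $H_1$ is replaced by $T_1$.
This fails for $\nx a\to a$ with $\bH=\emptyset\cdot\emptyset$ and $\bT=\{a\}\cdot\{a\}$.
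That present-centered programs do not suffice for all theories is also noted in~\cite{aguado}.

\section{Bounding the number of auxiliary atoms}\label{sec:lower}

We now show that the factor $\log w$ is necessary, even for finite traces and with no restriction on the heads of rules or on the number of stable models.
For $m\geq2$ and atoms $a,b,c$, let
\begin{align*}
\mathit{first}&=[(\tau^-)^m]\bot, &
\mathit{down}&=\bigl((a?;\tau)+(b?;\tau^-)+c?\bigr);\tau^m,\\
\mathit{last}&=[\tau^m]\bot, &
\mathit{round}&=\mathit{down}^*;\mathit{last}?;((\tau^-)^m)^*;\mathit{first}?,
\end{align*}
and put
\[
\gamma_m=\square\bigl(\mathit{first}\to\tup{\mathit{round}^*}\ini\bigr).
\]
Let $\gamma_{m,t}$ be the conjunction of $t$ copies of $\gamma_m$ over disjoint triples of atoms, and let $\A$ consist of these $3t$ atoms.
The formula $\gamma_{m,t}$ has size $O(mt)$ and width $O(m)$.

\begin{theorem}[Lower bound]\label{thm:lower}
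Let $m\geq2$ and $t\geq1$.
Suppose a temporal logic program captures $\gamma_{m,t}$ at all finite lengths, or is strongly faithful to it at all finite lengths.
Then it has at least
\[
t\,\bigl(\log_2(\lceil m/2\rceil!)-3\bigr)
\]
auxiliary atoms.
In particular, the three-atom formula $\gamma_m$ needs $\Omega(m\log m)$ of them.
\end{theorem}

To read the formula, arrange a trace in rows of $m$ time points, so that $im+j$ is position $j$ of row $i$.
A row encodes the identity permutation of $[0..m)$ if all its states are $\{c\}$.
It encodes the transposition $(j\ \ j{+}1)$ if it has $\{a\}$ at position $j$, $\{b\}$ at position $j+1$ and $\{c\}$ elsewhere.
Let $\mathcal G=(S_m)^t$, with products composed from left to right, and let $\mathcal C\subseteq\mathcal G$ consist of the tuples of $m$-cycles.
A \emph{letter} is an element of $\mathcal G$ each of whose components is the identity or an adjacent transposition.
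It is encoded by one row, with one triple of atoms for each component.
The \emph{code} of a word of letters consists of the rows of these letters followed by an identity row.
Its \emph{value} is the product of the letters.

\begin{lemma}\label{lem:code}
If $\bH$ is a code and $\bH\leq\bT$, then $\tup{\bH,\bT}$ is a model of $\gamma_{m,t}$ iff the value of $\bH$ lies in $\mathcal C$.
\end{lemma}

A set of traces of equal length is \emph{closed under crossover} if, whenever two members have the same state at some time $k$, the trace following the first up to $k$ and the second afterwards is also a member.
Both notions of correctness lead to such a set.

\begin{lemma}\label{lem:cross}
Let $P$ be a program over $\A\cup\X$ as in Theorem~\ref{thm:lower}, and let $\lambda$ be the length of some code with value in $\mathcal C$.
There is a set $\mathfrak S$ of traces of length $\lambda$ over $\A\cup\X$, closed under crossover, such that a code of length $\lambda$ belongs to $\mathfrak S|_\A$ iff its value lies in $\mathcal C$.
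\end{lemma}

A pumping argument then gives a subgroup of $\mathcal G$ of index at most $2^{|\A|+|\X|}$ that has a coset inside $\mathcal C$.
The following lemma shows that this index must be large.

\begin{lemma}\label{lem:group}
Let $K$ be a subgroup of $S_m$ and let $\sigma\in S_m$.
If every element of $K\sigma$ is an $m$-cycle, then $K$ has index at least $\lceil m/2\rceil!$.
\end{lemma}

Together, the two theorems determine the cost of the normal form.

\begin{corollary}\label{cor:theta}
Let $2\leq w\leq n$.
Among formulas of size at most $n$ and width at most $w$, the worst-case size of a smallest temporal logic program capturing the formula at all finite lengths is $\Theta(n\log w)$.
The same holds for strong faithfulness.
\end{corollary}

The lower bound persists for more liberal target languages, such as all temporal formulas or all converse-free dynamic formulas.

\begin{corollary}\label{cor:target}
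A formula of width $2$, possibly with auxiliary atoms, that captures $\gamma_m$ at all finite lengths, or is strongly faithful to it at all finite lengths, has size $\Omega(m\log m)$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

We have shown that reducing dynamic formulas to temporal logic programs over finite traces costs $\Theta(n\log w)$ in the worst case.
At the same asymptotic cost one obtains a bijection on stable models, a single rule that is not present-centered and, with one formula $\square\Diamond z$, correctness on infinite traces.

The closest work is~\cite{cdls}.
Its claim that a polynomial, strongly faithful normal form exists over finite traces is true, and follows from Theorem~\ref{thm:nf}.
However, the Fischer--Ladner closure has only linearly many members~\cite{fl}.
By Theorem~\ref{thm:lower}, no choice of temporal rules over these labels is correct for the full language.
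Normal forms for temporal formulas were given in~\cite{cabalar} for infinite traces and in~\cite{ckss} for finite ones, and a reduction for metric formulas appears in~\cite{dhss}.
Later work on dynamic formulas includes automata for converse-free formulas in integrity constraints~\cite{cdhs} and a meta-encoding based on the Fischer--Ladner closure for a given horizon~\cite{hnrs}.
In the classical setting, Smith and Vardi~\cite{sv} point out that unfolding a star is circular when its argument can be executed without a step.
They handle such stars, and past modalities, by means of two-way alternating automata.

Several ingredients of our upper bound are known.
Table~\ref{tab:graph} is a variant of Thompson's construction~\cite{thompson} without stationary loops, in the spirit of Raymond's networks~\cite{raymond}.
Guessing a strategy for a two-way automaton and verifying it in one pass is the method of Vardi~\cite{vardi}.
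Geffert and Okhotin~\cite{go} showed that converting two-way alternating finite automata into one-way nondeterministic ones takes $2^{\Theta(n\log n)}$ states, and our use of an order on the states at each time point is close to theirs.
A bound on states limits the number of atoms, whereas a program must also spell out the transition relation.
The delayed comparison in Lemma~\ref{lem:wf} is what keeps the latter within $O(n\log w)$.
We also use Tseitin's encoding~\cite{tseitin}, binary level numberings~\cite{janhunen}, breakpoints~\cite{mh} and saturation~\cite{eg}.
The preference for early acceptance in Lemma~\ref{lem:max} comes from the uniformization of $\omega$-regular relations~\cite{siefkes,cg}.

Whether a product of permutations is a single cycle is the problem studied by Raz and Spieker~\cite{rs}, who proved an $\Omega(m\log\log m)$ bound on its nondeterministic two-party communication complexity; see~\cite{kn} for recent related lower bounds.
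Our argument uses arbitrarily many cuts of a trace and gives no two-party bound.
The second half of the proof of Lemma~\ref{lem:group} is Bochert's argument~\cite{bochert}.
Lemma~\ref{lem:cross} uses countermodel formulas~\cite{cf} in the manner of the theory of relativized strong equivalence~\cite{efw}.

Our results concern size, and we make no claim about solver performance.
The program $\pi(\gamma)$ has disjunctions inside positive loops, and its one exceptional rule places it outside the fragment that~\cite{ckss} solves incrementally.
The lower bound does not cover translations that depend on the trace length, or that only preserve the stable models of a formula in isolation.
Whether the latter can always have linear size is left open.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proofof}{Lemma~\ref{lem:local}}
\emph{Item 1.}
Introduce a fresh atom $p$ for each input that is not the current value of an atom, and fix its value classically as follows.
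\begin{itemize}
\item For the previous value of $a$, require $\neg p$ initially and $p\leftrightarrow\pv a$ dynamically.
\item For the next value of $a$, require $\pv p\leftrightarrow a$ dynamically and $\neg p$ finally.
\item For $\ini$, require $p$ initially and $\neg p$ dynamically.
\item For $\fin$, require $\neg\pv p$ dynamically and $p$ finally.
\end{itemize}
These give the intended values on finite and infinite traces.
Now introduce an atom for each gate, and require its defining equivalence and the truth of each output at all times.
Each requirement is classically equivalent to a bounded number of constraints of bounded size.

\emph{Item 2.}
The equivalence determines $g$.
On a finite trace, both sides of the claim say that $f$ and $e$ hold at the last point.
Let the trace be infinite.
If $e$ holds at $j$, then $g$ holds from $j$ up to and including the first time $k\geq j$ at which $f$ holds.
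So $f\wedge g$ is recurrent if $f$ and $e$ are.
Conversely, if $f\wedge g$ holds at $k$ and at $k'>k$, then $e$ holds at one of $k+1,\dots,k'$, since otherwise $g$ would be false at all these times.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:graph}}
Let $G_\xi$ consist of the states and edges created at $\xi$ and its descendants in the skeleton.
In $G_\xi$, no edge enters $\sIn_\xi$ and no edge leaves $\sOut_\xi$.
Edges created elsewhere enter $G_\xi$ only at $\sIn_\xi$ and leave it only at $\sOut_\xi$.

\emph{Item 1.}
Let $N_\xi=\{(k,k)\mid\nu_\xi\text{ holds at }k\}$.
Let $E_\xi$ be the set of pairs $(k,j)$ such that the arcs of $G_\xi$ give a path from $(\sIn_\xi,k)$ to $(\sOut_\xi,j)$.
We show $\Rel{\xi}{\bM^x}=N_\xi\cup E_\xi$ by induction on $\xi$.
This is immediate for steps and tests.
For the other cases, splitting paths at the edges created at $\xi$ gives
\[
E_{\alpha+\beta}=E_\alpha\cup E_\beta,\qquad
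E_{\alpha;\beta}=E_\alpha E_\beta\cup N_\alpha E_\beta\cup E_\alpha N_\beta,\qquad
E_{\alpha^*}=E_\alpha^+,
\]
where juxtaposition is composition and $^+$ is transitive closure.
Also $N_{\alpha+\beta}=N_\alpha\cup N_\beta$ and $N_{\alpha;\beta}=N_\alpha N_\beta$, while $N_{\alpha^*}$ is the identity relation.
The cases of choice and sequence follow by distributivity.
For the star, $N_\alpha$ is contained in the identity, so $(N_\alpha\cup E_\alpha)^*=N_{\alpha^*}\cup E_\alpha^+$.

\emph{Item 2.}
An edge of direction $0$ leads from an $\sOut$-state to the $\sOut$-state of the parent, from an $\sOut$-state to an $\sIn$-state, or from an $\sIn$-state to the $\sIn$-state of a child.
Such edges cannot form a closed walk.

Given a two-way component, take a closed walk through all its edges, and let $\xi$ be the lowest node such that the walk lies in $G_\xi$.
The graphs of distinct children are disjoint, so the walk uses an edge created at $\xi$.
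Edges at $\sIn_\xi$ or $\sOut_\xi$ lie on no closed walk of $G_\xi$.
Nor does the edge $\sOut_\alpha\to\sIn_\beta$ of a sequence, since there is no way back from $G_\beta$ to $G_\alpha$.
Hence $\xi$ is a star.
Its skeleton contains $\tau$ and $\tau^-$, so $G_\xi$ has at most $2w$ states.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:wf}}
We give one group of conditions for each two-way component, to exclude cycles, and one further group, to exclude paths that run off to infinity.

\emph{The conditions.}
Consider a two-way component and number its states $0,\dots,m-1$, where $2\leq m\leq2w$.
By a \emph{number} we mean a tuple of $\lceil\log_2(2m^2)\rceil$ fresh atoms read in binary.
We use an atom $b$, a number $u$ and, for each state $i$, two numbers $L_i,R_i$ and two pairs of numbers $P_i,Q_i$.
Values at time $k$ are written $L_i(k)$ and so on.
\begin{enumerate}
\item[(K1)] For selected moves within the component:
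\[
\begin{array}{lcl}
(i,k)\to(j,k) & \text{requires} & R_i(k)>R_j(k),\\
(i,k)\to(j,k+1) & \text{requires} & R_i(k)>L_j(k+1),\\
(i,k+1)\to(j,k) & \text{requires} & L_i(k+1)>R_j(k).
\end{array}
\]
\item[(K2)] If $b$ is false, then $L_i=R_i$ for all $i$.
If $b$ is true, then $u=m-1$ and $P_i=Q_i=(L_i,R_i)$ for all $i$.
\item[(K3)] If $u(k)>0$, then $k$ is not the last point, $u(k+1)=u(k)-1$, and for all $i$ we have $P_i(k+1)=P_i(k)$ and $Q_i(k+1)=Q_{i+1}(k)$, with indices modulo $m$.
\item[(K4)] For all $i$, if the first entry of $P_i$ exceeds that of $Q_i$, then the second entry of $P_i$ exceeds that of $Q_i$.
\end{enumerate}
These conditions involve $O(m)$ comparisons and one decrement, each of circuit size $O(\log m)$.
The components are disjoint, so their total size is $O(n\log w)$.

For the last group, we use the atom $f$ and one atom for each state of $G$, which says whether the corresponding vertex is \emph{marked}.
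\begin{enumerate}
\item[(B1)] If $f$ holds at $k$, then no vertex at time $k$ is marked, and all vertices at time $k+1$, if there are any, are marked.
\item[(B2)] A selected move from a marked vertex ends in a marked vertex, unless it has direction $-1$ and ends at a time where $f$ holds.
\end{enumerate}
These conditions have size $O(n)$.

\emph{Soundness.}
Suppose that all conditions hold and $f$ is recurrent.
In each two-way component, for all $i,j,k$,
\begin{equation}\label{eq:transfer}
L_i(k)>L_j(k)\quad\text{implies}\quad R_i(k)>R_j(k).
\end{equation}
This is trivial if $b$ is false at $k$.
If $b$ is true at $k$, then by (K2) and (K3), for each $0\leq h<m$ the time $k+h$ exists, and
\[
P_i(k+h)=(L_i(k),R_i(k)),\qquad Q_i(k+h)=(L_{i+h}(k),R_{i+h}(k)).
\]
Condition (K4) at time $k+h$, with $h\equiv j-i\pmod m$, gives~\eqref{eq:transfer}.

We claim that $R_i(k)>R_j(k)$ whenever a nonempty path of selected moves within the component leads from $(i,k)$ to $(j,k)$ and visits only times at most $k$.
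We use induction on $k$.
By transitivity we may assume that no inner vertex of the path is at time $k$.
If the path is a single move, (K1) applies.
Otherwise it moves to some $(i',k-1)$, continues by a possibly empty path within times at most $k-1$ to some $(j',k-1)$, and then moves to $(j,k)$.
By (K1) and the induction hypothesis,
\[
L_i(k)>R_{i'}(k-1)\geq R_{j'}(k-1)>L_j(k),
\]
and~\eqref{eq:transfer} proves the claim.

A cycle of selected moves projects to a closed walk in $G$ whose directions sum to $0$.
By Lemma~\ref{lem:graph} they are not all $0$, so the walk lies in a two-way component.
Starting the cycle at its latest time contradicts the claim.
Hence there is no cycle.

An infinite path of selected moves would thus visit each time only finitely often, so $\lambda=\omega$ and its times would tend to infinity.
Choose a time $j$, not before the start of the path, at which $f$ holds, and let $j'>j$ be the next such time.
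After its last vertex at a time at most $j$, the path is at time $j+1$, on a marked vertex.
Until it first reaches time $j'$, it stays strictly between $j$ and $j'$, so the exception in (B2) does not apply.
It therefore reaches a marked vertex at time $j'$, contradicting (B1).

\emph{Completeness.}
Suppose that there is no infinite path of selected moves.
By K\"onig's lemma, only finitely many such paths start at any vertex $v$.
Let $D(v)$ be their greatest length.
Then $D$ strictly decreases along selected moves.

Fix a two-way component with $m$ states.
Make $b$ true exactly at the positive multiples $k$ of $m$ with $k+m\leq\lambda$.
These \emph{boundaries} cut $[0..\lambda)$ into intervals, called \emph{blocks}, where a boundary belongs to both adjacent blocks.
Each block has at most $2m$ time points and thus at most $2m^2$ vertices of the component.
The \emph{rank} of such a vertex $v$ in the block is the number of these vertices $v'$ with $D(v')<D(v)$.
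Ranks are less than $2m^2$ and order the vertices of a block exactly as $D$ does.

At a boundary $k$, let $L_i(k)$ and $R_i(k)$ be the ranks of $(i,k)$ in the earlier and the later block, respectively.
At any other time, let both be its rank in the only block containing $k$.
Each inequality in (K1) compares ranks in one block, so it holds.
For a boundary $k$, give $u$, $P_i$ and $Q_i$ the values prescribed by (K2) and (K3) at times $k,\dots,k+m-1$.
These windows lie in the trace and are disjoint.
Outside them, set $u$ and all entries of $P_i$ and $Q_i$ to $0$.
Then (K2) and (K3) hold.
So does (K4), because both rankings order the vertices at a boundary as $D$ does.

If $\lambda$ is finite, make $f$ true only at the last point and mark nothing.
If $\lambda=\omega$, put $j_0=0$.
Given $j_i$, mark all vertices that can be reached from a vertex at time $j_i+1$ by a possibly empty path of selected moves that stays after time $j_i$.
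These are finitely many, so we can choose $j_{i+1}>j_i+1$ later than all of them.
Make $f$ true exactly at $j_0,j_1,\dots$.
In both cases (B1) and (B2) hold and $f$ is recurrent.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:cert}}
Suppose that $\bM$ has a certificate.
By (C2), every vertex from which a target is reachable is flagged.
Conversely, from a flagged vertex, (C3) lets us follow selected moves along arcs through flagged vertices for as long as no target is met.
By Lemma~\ref{lem:wf} this process ends.
So the flagged vertices are exactly those from which a target is reachable.

We show by induction on subformulas that all labels are correct.
This holds by definition for atoms and constants.
Let $\mu$ be $\tup{\rho}\psi$ or $[\rho]\psi$.
The labels of $\psi$ and of the formulas tested in $\rho$ are correct by the induction hypothesis.
By (C1) and Lemma~\ref{lem:graph}, $\eta^x_\mu$ holds at $k$ iff $\theta^x_\mu$ holds at some $j$ with $(k,j)\in\Rel{\rho}{\bM^x}$.
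Thus (C4) is exactly the satisfaction clause for $\mu$ in $\bM^x$.
Finally, (C5) gives $\bM,0\models\gamma$.

Now let $\bM$ be a model of $\gamma$.
Give all labels their correct values and define the atoms $\nu_\xi$ by Table~\ref{tab:graph}.
Flag exactly the vertices from which a target is reachable.
At each flagged vertex that is not a target, select the first edge of a shortest path to a target, and select nothing else.
Then (C1)--(C5) hold, where (C4) follows from the same equivalence for $\eta^x_\mu$.
Selected moves decrease the distance to the targets, so they form no infinite path.
Lemmas~\ref{lem:wf} and~\ref{lem:local} supply the values of the remaining atoms.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:max}}
By Proposition~\ref{prop:cert} there is a certificate.
For finite length there are only finitely many, so assume that the length is $\omega$.
Let $Z$ be the set of traces over $\W$ that satisfy $C$ together with the representation of the given model.
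A violation of $C$ shows in a finite prefix, so $Z$ is closed in the compact space $(2^{\W})^\omega$.
The certificates are the members of $Z$ whose $f$-sequence has infinitely many ones.

Define bits $y_0,y_1,\dots$ by letting $y_k=1$ iff the $f$-sequence of some certificate begins with $y_0\dots y_{k-1}1$.
By induction, each finite prefix of $y$ begins the $f$-sequence of a certificate.
By construction, no certificate has an $f$-sequence greater than $y$.
It follows that $y$ has infinitely many ones: if $y$ were a finite word followed by zeros, a certificate whose $f$-sequence begins with this word would have a greater one.

The members of $Z$ whose $f$-sequence begins with $y_0\dots y_k$ form a nonempty closed set, and these sets decrease with $k$.
Their intersection is nonempty and closed.
It consists of the members of $Z$ with $f$-sequence $y$, all of which are certificates.
A nonempty closed set of traces has a lexicographically greatest element, obtained by choosing at each position the greatest state that still extends to a member.
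This element is the greatest certificate.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:challenge}}
Take a fresh copy $\W'$ of $\W$, in which $f'$ corresponds to $f$, and include in $C'$ the constraints $C$ with $\W$ renamed to $\W'$.
Let $\mathit{same}_1$ and $\mathit{more}_1$ say that the current value of $f'$ is equal to, respectively greater than, that of $f$.
Let $\mathit{same}_2$ and $\mathit{more}_2$ compare the current states over $\W'$ and $\W$ in the same way, as binary numbers.
These are circuits of size $O(|\W|)$.
Define fresh atoms by the following local conditions, for $i=1,2$:
\begin{align*}
\mathit{diff}&\leftrightarrow\pv\mathit{diff}\vee\textstyle\bigvee_{a\in\A_\gamma}(\hat a\wedge\neg a),\\
\mathit{eq}_i&\leftrightarrow(\ini\vee\pv\mathit{eq}_i)\wedge\mathit{same}_i,\\
\mathit{gt}_i&\leftrightarrow\pv\mathit{gt}_i\vee\bigl((\ini\vee\pv\mathit{eq}_i)\wedge\mathit{more}_i\bigr),\\
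e&\leftrightarrow\mathit{diff}\vee\mathit{gt}_1\vee(\mathit{eq}_1\wedge\mathit{gt}_2).
\end{align*}
Each of $\mathit{diff}$, $\mathit{eq}_i$ and $\mathit{gt}_i$ changes its value at most once.
Its last or eventual value is the outcome of the corresponding comparison on the whole trace.
Hence $e$ is recurrent iff $\bH$ and $\bT$ differ on $\A_\gamma$ or $\bW'\succ\bW$, where $\bW'$ is the trace over $\W'$.
So a challenge exists iff the requirements made so far can be met with both $f'$ and $e$ recurrent.

Apply item~2 of Lemma~\ref{lem:local} to $f'$ and $e$, obtaining an atom $g'$, and define a fresh atom by $e'\leftrightarrow f'\wedge g'$.
Apply it again to $f$ and $e'$, obtaining $g$.
Since $f$ is recurrent, a challenge exists iff all requirements can be met with $f\wedge g$ recurrent.
Convert the local conditions into constraints by item~1, add them to $C'$, and let $\V$ contain all atoms introduced in this proof.
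The total size is $O(n\log w)$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:models}}
In a total model, (P4) makes $s$ true everywhere.
Then (P5) and (P6) make all barred atoms and all atoms of $\V$ true everywhere.
By (P2), each $\hat a$ has the value of $a$.
By (P8), $z$ has the value of $f$ and is recurrent.
By (P3), the part over $\W$ is therefore a certificate for $\tup{\bT,\bT}$, where $\bT$ is the part over $\A$.
Conversely, every trace $\bT[\bW]$ with such a certificate satisfies (P1)--(P8).

Fix such a trace $\bT'=\bT[\bW]$, and note that $\bT$ is a total model of $\gamma$ by Proposition~\ref{prop:cert}.
Let $\bH\leq\bT$, and consider the models $\tup{\bH',\bT'}$ of $\pi(\gamma)$ with $\bH'|_\A=\bH$.
By (P1), $\bH'$ and $\bT'$ agree on $\widehat\A\cup\W$.
By (P4), $s$ is either true everywhere or false everywhere in $\bH'$.

\emph{A model with $s$ true exists iff $\bH$ and $\bT$ agree on $\A_\gamma$, and then $\bH'$ and $\bT'$ agree on all auxiliary atoms.}
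Indeed, if $s$ is true, then (P5), (P6) and (P8) force agreement on $\A_\gamma$, on $\V$, on the barred atoms and on $z$.
Conversely, if $\bH'$ and $\bT'$ agree on all atoms occurring in $\pi(\gamma)$, then $\tup{\bH',\bT'}$ is a model.

\emph{A model with $s$ false exists iff $(\bH,\bT,\bW)$ has a challenge.}
Take such a model, and suppose that the body $B$ of a constraint of $C'$ is classically true in $\bH'$ at a time where the constraint applies.
By (P5), $\bar v$ is true in $\bH'$ wherever $v$ is false.
The negative literals remaining in $\overline B$ are over $\widehat\A\cup\W$, on which $\bH'$ and $\bT'$ agree.
So $\overline B$ holds in $\tup{\bH',\bT'}$ at that time, and (P7) forces $s$, a contradiction.
Thus $\bH'$ satisfies $C'$ classically.
By (P8), $f\wedge g$ is recurrent in $\bH'$, and Lemma~\ref{lem:challenge} yields a challenge.

Conversely, given a challenge, let $\bH'$ agree with $\bH$ on $\A$ and with $\bT'$ on $\widehat\A\cup\W$, and take its values on $\V$ from Lemma~\ref{lem:challenge}.
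Let each $\bar v$ be the complement of $v$, let $z$ have the value of $f\wedge g$, and let $s$ be false.
Then $\bH'\leq\bT'$.
A body $\overline B$ holds in $\tup{\bH',\bT'}$ iff $B$ is classically true in $\bH'$, so (P7) is satisfied.
The other formulas hold by construction.

For item~1, if $\bH$ and $\bT$ agree on $\A_\gamma$, then $\tup{\bH,\bT}$ is a model of $\gamma$ and a model with $s$ true exists.
Otherwise $s$ must be false, and the challenges are just the certificates for $\tup{\bH,\bT}$, so Proposition~\ref{prop:cert} applies.
For item~2, let $\bH=\bT$.
The model with $s$ true is then total.
The models with $s$ false are not, and one exists iff $\tup{\bT,\bT}$ has a certificate $\bW'\succ\bW$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:nf}}
The sets $C$, $C'$, $\W$ and $\V$ have size $O(n\log w)$ and are constructed explicitly in polynomial time.
The claims about the size and shape of $\pi(\gamma)$ can then be read off Table~\ref{tab:pi}.
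On a finite HT-trace, both $\square\Diamond z$ and $\square(\fin\to z)$ say that $z\in H_{\lambda-1}$.

\emph{Item (a).}
If $\tup{\bH',\bT'}$ is a model of $\pi(\gamma)$, then $\bT'$ is a total model by persistence.
By Lemma~\ref{lem:models}, the restriction of $\tup{\bH',\bT'}$ is a model of $\gamma$.
Conversely, if $\tup{\bH,\bT}$ is a model of $\gamma$, then so is $\tup{\bT,\bT}$, which therefore has a certificate $\bW$.
Item~1 of Lemma~\ref{lem:models} gives the required extension.

\emph{Item (b).}
Satisfaction of $\Gamma$ depends only on the restriction to $\A$.
So the total models of $\pi(\gamma)\cup\Gamma$ are the traces $\bT[\bW]$ where $\bT$ is a total model of $\{\gamma\}\cup\Gamma$ and $\bW$ is a certificate for it.
Such a trace fails to be stable iff there is a model $\tup{\bH',\bT[\bW]}$ of $\pi(\gamma)\cup\Gamma$ with $\bH'<\bT[\bW]$.
By Lemma~\ref{lem:models}, there is one with $\bH'|_\A<\bT$ iff $\bT$ is not stable for $\{\gamma\}\cup\Gamma$, and there is one with $\bH'|_\A=\bT$ iff $\bW$ is not the greatest certificate.
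Hence $\bT[\bW]$ is stable iff $\bT$ is stable and $\bW$ is its greatest certificate.
By Lemma~\ref{lem:max}, each stable $\bT$ has exactly one such extension.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:code}}
It suffices to treat one copy of $\gamma_m$.
Let $\sigma\in S_m$ be the corresponding component of the value.
Regardless of the atoms, $\mathit{first}$ holds exactly in the first row and $\mathit{last}$ exactly in the last row.
In $\tup{\bH,\bT}$, the tests $a?$, $b?$ and $c?$ are evaluated in $\bH$.
From position $j$ of a row that encodes $\kappa$ and is not the last, $\mathit{down}$ leads exactly to position $\kappa(j)$ of the next row.
From the last row it leads nowhere.
Hence $\mathit{round}$ relates each $j<m$ exactly to $\sigma(j)$.
By persistence, $\gamma_m$ holds iff $\tup{\bH,\bT},j\models\tup{\mathit{round}^*}\ini$ for all $j<m$.
This says that every orbit of $\sigma$ contains $0$, that is, $\sigma$ is an $m$-cycle.
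\end{proofof}

\begin{proofof}{Lemma~\ref{lem:cross}}
Write $\gamma=\gamma_{m,t}$.
Each application of a rule involves at most two consecutive states.
Therefore the total models of $P$ of length $\lambda$ are closed under crossover.
For every fixed $\bT'$, so is the set
\[
\mathfrak S(\bT')=\{\bH'\leq\bT'\mid\tup{\bH',\bT'}\text{ is a model of }P\}.
\]
If $P$ captures $\gamma$, let $\mathfrak S$ be the set of its total models of length $\lambda$.
By persistence, $\mathfrak S|_\A$ is the set of total models of $\gamma$ of this length, and Lemma~\ref{lem:code} applies.

Now let $P$ be strongly faithful.
Let $\bT$ be the trace of length $\lambda$ all of whose states are $\A$.
Every code of length $\lambda$ is strictly below $\bT$.
By the choice of $\lambda$, Lemma~\ref{lem:code} and persistence, $\bT$ is a total model of $\gamma$.
For $\bH<\bT$, put
\[
\chi_{\bH}=\Bigl(\bigwedge_{k<\lambda,\ a\in H_k}\nx^k a\Bigr)\to\Bigl(\bigvee_{k<\lambda,\ a\in\A\setminus H_k}\nx^k a\Bigr).
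\]
Among the HT-traces with second component $\bT$, this formula fails exactly in $\tup{\bH,\bT}$.
For a set $\mathfrak D$ of traces strictly below $\bT$, let $\delta_{\mathfrak D}$ be the conjunction of the formulas $\chi_{\bH}$ with $\bH<\bT$ and $\bH\notin\mathfrak D$.
Then $\tup{\bH,\bT}$ satisfies $\delta_{\mathfrak D}$ iff $\bH\in\mathfrak D\cup\{\bT\}$.

Let $\mathfrak D$ consist of all $\bH<\bT$ such that $\tup{\bH,\bT}$ is not a model of $\gamma$.
Then $\bT$ is stable for $\{\gamma,\delta_{\mathfrak D}\}$.
By strong faithfulness, it extends to a stable model $\bT'$ of $P\cup\{\delta_{\mathfrak D}\}$.
Put $\mathfrak S=\mathfrak S(\bT')$.
Since $\bT'$ is stable, no member of $\mathfrak S\setminus\{\bT'\}$ restricts to a member of $\mathfrak D\cup\{\bT\}$.
In particular, $\tup{\bH,\bT}$ is a model of $\gamma$ for every $\bH\in\mathfrak S|_\A$.

Conversely, let $\tup{\bH,\bT}$ be a model of $\gamma$ with $\bH<\bT$, and suppose $\bH\notin\mathfrak S|_\A$.
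Then no member of $\mathfrak S\setminus\{\bT'\}$ restricts to $\bH$ or to $\bT$, so $\bT'$ is stable for $P\cup\{\delta_{\{\bH\}}\}$.
But $\bT$ is not stable for $\{\gamma,\delta_{\{\bH\}}\}$, which contradicts strong faithfulness.
Thus a code $\bH$ lies in $\mathfrak S|_\A$ iff $\tup{\bH,\bT}$ is a model of $\gamma$, and Lemma~\ref{lem:code} applies again.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:group}}
Note that $\sigma$ itself is an $m$-cycle.
We first show that $K$ contains no $3$-cycle.
Otherwise it contains both $3$-cycles on some three points.
Let $p$ be one of these points, and let $q=\sigma^j(p)$ be the first of them in the sequence $\sigma(p),\sigma^2(p),\dots$.
Then $q\neq p$, and one of the two $3$-cycles, say $\kappa$, sends $q$ to $p$.
The product $\kappa\sigma$, which applies $\kappa$ first, sends $q$ to $\sigma(p)$ and agrees with $\sigma$ on $\sigma(p),\dots,\sigma^{j-1}(p)$.
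So it has a cycle that avoids $p$, a contradiction.

Choose $\Delta\subseteq[0..m)$ of maximum size such that no nonidentity element of $K$ moves only points of $\Delta$.
Distinct permutations of $\Delta$ lie in distinct cosets of $K$, so the index of $K$ is at least $|\Delta|!$.
Suppose $|\Delta|<m/2$.
The complement of $\Delta$ is then larger than $\Delta$, so some nonidentity $\kappa_1\in K$ moves only points outside $\Delta$.
Let $p$ be a point moved by $\kappa_1$.
By maximality, some nonidentity $\kappa_2\in K$ moves only points of $\Delta\cup\{p\}$, and it must move $p$.
Thus $p$ is the only point moved by both $\kappa_1$ and $\kappa_2$.
The commutator of two such permutations is a $3$-cycle, which is impossible.
Hence $|\Delta|\geq\lceil m/2\rceil$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:lower}}
Let $\X$ be the set of auxiliary atoms, and let $M=|\mathcal G|$.
The letters generate $\mathcal G$ and include the identity.
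We can therefore fix, for each $g\in\mathcal G$, a word of letters with product $g$, all these words having the same positive length.
Call the rows encoding this word the \emph{segment} of $g$.
Let $N=1+M^2\cdot2^{2^M}$.
Each tuple $(g_1,\dots,g_N)\in\mathcal G^N$ gives a code, made of the $N$ segments and an identity row, with value $g_1\cdots g_N$.
These codes have a common length, for which we take $\mathfrak S$ from Lemma~\ref{lem:cross}.
A \emph{run} on a tuple is a member of $\mathfrak S$ that restricts to its code.
A tuple has a run iff its product lies in $\mathcal C$.

For $1\leq i\leq N$, let \emph{cut} $i$ be the last time point of the $i$th segment.
For $S\subseteq\A\cup\X$, let
\[
Y_i(S)=\{g_1\cdots g_i\mid\text{some run on a tuple }(g_1,\dots,g_N)\text{ has state }S\text{ at cut }i\}.
\]
Suppose a run on $(g_1,\dots,g_N)$ has state $S$ at cut $i$ and state $S'$ at cut $j\geq i$.
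By crossover, we may replace its part up to cut $i$ by that of any other run with state $S$ there, and we obtain a run again.
Consequently,
\begin{equation}\label{eq:cross}
Y_i(S)\,g_{i+1}\cdots g_j\subseteq Y_j(S')
\qquad\text{and}\qquad
Y_i(S)\,g_{i+1}\cdots g_N\subseteq\mathcal C.
\end{equation}

The family $\{Y_i(S)\mid S\subseteq\A\cup\X\}$ has at most $2^{3t+|\X|}$ members.
There are only $2^{2^M}$ families of subsets of $\mathcal G$.
So some cuts $i_0<i_1<\dots<i_{M^2}$ all have the same family $\mathcal F$.

Let $u_0$ be the identity, and let $u_1,\dots,u_{M^2}$ consist of $M$ consecutive enumerations of $\mathcal G$, which we call \emph{passes}.
Put $g_{i_p}=u_{p-1}^{-1}u_p$ for $1\leq p\leq M^2$, and let all other $g_i$ with $i\geq2$ be the identity.
Since $i_1\geq2$, we are still free to choose $g_1$, and we do so in such a way that $g_1\cdots g_N\in\mathcal C$.
Take a run on this tuple.
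Let $Z_p=Y_{i_p}(S)$, where $S$ is the state of this run at cut $i_p$.
The sets $Z_p$ are nonempty members of $\mathcal F$, and~\eqref{eq:cross} gives
\[
Z_{p-1}\,u_{p-1}^{-1}u_p\subseteq Z_p .
\]
Their sizes are nondecreasing and lie between $1$ and $M$, so at most $M-1$ of these inclusions are strict.
Hence there is a pass, with indices $p_0+1,\dots,p_0+M$, in which all are equalities.
Put $Z=Z_{p_0}$.
Throughout this pass, $Z_p=Zu_{p_0}^{-1}u_p$, and $u_p$ ranges over all of $\mathcal G$.
So $\mathcal F$ contains every translate $Zg$ with $g\in\mathcal G$.
The number of these translates is the index of the subgroup $K=\{g\in\mathcal G\mid Zg=Z\}$, which gives
\[
[\mathcal G:K]\leq2^{3t+|\X|}.
\]

By~\eqref{eq:cross}, $Zy\subseteq\mathcal C$ for some $y\in\mathcal G$.
For any $x\in Z$ we get $xKy\subseteq\mathcal C$.
Since $\mathcal C$ is closed under conjugation, $Kyx\subseteq\mathcal C$.
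Lemma~\ref{lem:group} thus applies to the projection $K_i$ of $K$ to each of the $t$ factors of $\mathcal G$.
As $K\subseteq K_1\times\dots\times K_t$, we obtain
\[
(\lceil m/2\rceil!)^t\leq[\mathcal G:K]\leq2^{3t+|\X|}.
\]
Taking logarithms completes the proof.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:theta}}
The upper bound is Theorem~\ref{thm:nf}.
For the lower bound, choose a constant $c$ such that $\gamma_{m,t}$ has size at most $cmt$ and width at most $cm$.
If $w$ exceeds a sufficiently large constant, take $m=\lfloor w/c\rfloor$ and $t=\lfloor n/(cm)\rfloor$.
Then $t\geq1$, so $t\geq n/(2cm)$, and Theorem~\ref{thm:lower} gives $\Omega(tm\log m)=\Omega(n\log w)$ auxiliary atoms.

For the remaining values of $w$, a bound of $\Omega(n)$ suffices.
Take a conjunction of $\lceil n/3\rceil$ distinct atoms, which has size at most $n$ and width $2$.
Each of these atoms must occur in the program.
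An atom that does not occur can be removed from any model and is false in every stable model, which is incompatible with either notion of correctness.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:target}}
Let $\varphi$ be such a formula, of size $n'$.
Apply Theorem~\ref{thm:nf} to $\varphi$, over $\A$ extended by the atoms of $\varphi$.
This gives, for finite traces, a temporal logic program of size $O(n')$ that captures $\varphi$ and is strongly faithful to it.
Composing the two restrictions shows that it inherits from $\varphi$ the property of capturing $\gamma_m$, or of being strongly faithful to $\gamma_m$.
It has $O(n')$ atoms outside $\A$, so Theorem~\ref{thm:lower} with $t=1$ gives $n'=\Omega(m\log m)$.
\end{proofof}

\end{document}
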